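# WakeSketch: One Sketch with ℓ₂ Error for All Monotone Symmetric Subadditive Scores over Ordered Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Many top-k tasks rank an item by a function of its counts in successive time windows. For frequency, Count Sketch achieves error proportional to the ℓ₂ norm of the tail. For persistence, the published guarantees known to us use the much larger ℓ₁ norm. We propose WakeSketch, which achieves the ℓ₂ tail error for every monotone, symmetric and subadditive function of the window counts, in k·polylog memory. It assumes that windows arrive in order and that the stream is fixed in advance. Deletions within a window are allowed. The function may be chosen after the stream ends, at the cost of a further factor 2, or 1+ε for norms and concave sums. If the function is fixed beforehand and can be evaluated for one item in small memory, this factor disappears. In that case we also obtain exactly unbiased estimates with uncorrelated errors, in k·polylog expected memory. For persistent items in insertion-only streams, O(k log³N) words suffice, with no Bloom filter. The results are theoretical, and the logarithmic factors are not optimized.

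**Keywords** Data Streams; Sketches; Top-k Items; Persistent Items; Heavy Changes; Unbiased Estimation

## 1 Introduction

### 1.1 Background and Motivation

Liu et al. [13] designed WavingSketch as a generic top-k sketch. Their premise is that other top-k tasks reduce to finding frequent items, so one accurate and unbiased structure should serve them all. We ask whether this premise holds once the memory used by the reduction is counted.

Consider *persistence*, the number of windows in which an item appears. The reduction in [13] removes repeats inside a window with a Bloom filter, whose size is linear in the number of distinct items in that window. Suppose each of $T$ windows contains $T$ items that never return, and one further item appears in every window. Without repeats, Count Sketch [6] finds that item in polylogarithmic memory. With repeats, the filter takes $\Omega(T)$ bits, and the sampling algorithm of [12] stores $\Omega(T)$ items.

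The difficulty is that persistence applies a nonlinear function to each window before adding the windows up. The same is true of capped counts, peak rates and accumulated changes. We show that a large class of such scores has the accuracy of Count Sketch, and that one data structure serves the whole class.

### 1.2 Our Proposed Approach

As in WavingSketch, each bucket has signed counters and a list. The counters form a *detector*. In each window it watches a new random subset of the items and nominates at most one. A nominated item enters the list, where its later window counts are measured exactly. It leaves when a more recently nominated item accumulates half as much evidence as it has.

The reason for the ℓ₂ guarantee is easiest to see for persistence. Sample (item, window) pairs at rate about $1/r$. An item of persistence $p$ is nominated about $p/r$ times. Each nomination endangers only about $p$ of the first $r$ windows at which a persistent item could have entered the list. The item therefore causes a loss with probability about $(p/r)^2$.

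For other scores, we run this scheme for every dyadic pattern of the form "at least $r$ windows with count at least $w$". Subadditivity implies that any pattern with a large score has few competitors, whichever score is used.

### 1.3 Key Contributions

Our upper bounds assume ordered windows and a stream that is independent of the sketch's randomness. Let $s$ be the vector of item scores, and let $s_{-k}$ be $s$ without its $k$ largest entries.

- One sketch of size $k\cdot\mathrm{polylog}$ has additive error $\|s_{-k}\|_2/\sqrt k$ for all monotone symmetric subadditive scores simultaneously. There is a further multiplicative error of 2, or $1+\epsilon$ for norms and concave sums (Theorems 1 and 2).
- For a fixed score that can be evaluated for one item in small memory, the error is purely additive. We also give unbiased estimates of such scores, their subset sums and their join aggregates (Theorems 3 and 6).
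- For persistence in insertion-only streams, we improve the ℓ₁ guarantee to the ℓ₂ tail guarantee (Theorem 5). In the example above, memory falls from $\Omega(T)$ to polylogarithmic.
- The bound for persistence is optimal up to logarithmic factors, and none of the three conditions on the score can simply be dropped (Theorem 4).

Super-Spreaders, which [13] also treats, are not determined by window counts and are outside our results.

## 2 Background and Related Work

### 2.1 Problem Statement

**Data stream:** The stream consists of $T$ consecutive windows, and the end of each is announced. An update $(i,\delta)$ has an item $i\in[m]$ and a nonzero integer $\delta$. A known integer $N\ge2$ bounds $m$, $T$ and the sum of all $|\delta|$. Put $L=\lceil\log_2N\rceil+1$. A word holds $O(\log N)$ bits or one score value.

**Profile:** Let $f_i^t$ be the sum of the updates to item $i$ in window $t$. The *profile* of $i$ is $x_i=(x_i^1,\dots,x_i^T)$, where $x_i^t=|f_i^t|$.

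**Score:** A *score* is a function $G:\mathbb R_{\ge0}^T\to\mathbb R_{\ge0}$ with $G(0)=0$ that is

- *monotone*: $G(x)\le G(y)$ if $x\le y$ coordinatewise;
- *symmetric*: invariant under permutations of the windows;
- *subadditive*: $G(x+y)\le G(x)+G(y)$.

Every symmetric norm is a score. So is every *concave sum* $\sum_t g(x^t)$, where $g$ is concave and nondecreasing with $g(0)=0$. Frequency is the case $g(z)=z$, and persistence is the case $g(z)=\min(1,z)$. A score is *$B$-computable* if $B$ words suffice to evaluate it exactly in one pass over the nonzero entries of a profile. Concave sums are $O(1)$-computable.

**Table 1** Symbols.

| Notation | Meaning |
|---|---|
| $s_i$ | $G(x_i)$, the score of item $i$ |
| $\Delta_G$ | $\lVert s_{-k}\rVert_2/\sqrt k$, the target error |
| $w\mathbf 1_r$ | a vector with $r$ entries equal to $w$ and the rest zero |
| $l$ | number of buckets in a table |
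| $y_i$ | the part of $x_i$ that the sketch has recorded |

### 2.2 Related Work

**Finding frequent items.** Count Sketch [6] gives error $\Delta_G$ for frequency. BPTree [2] finds ℓ₂ heavy hitters in less memory when there are no deletions. Both rely on signed sums of the updates, so repeats inside a window add to their error.

Our lists descend from sample-and-hold [8] and pick-and-drop sampling [3]. The closest earlier technique is that of Jayaram, Woodruff and Zhou [9]. They find ℓ₂ frequent items by sample-and-hold, comparing only counters of similar age, in $\epsilon^{-12}\mathrm{polylog}\,N$ bits for error $\epsilon\|f\|_2$. The idea that holding sampled items can give an ℓ₂ guarantee in arbitrary order is theirs. They do not treat windows, tail error or other scores. Velusamy and Yu [15] also sample and test candidates, assuming that the heavy item is randomly placed.

**Finding persistent items.** Small-Space [12] samples (item, window) pairs and keeps the sampled items. For error $r$ its expected size is proportional to $\sum_j p_j/r$, where $p_j$ is the persistence of $j$. The error bound of On-Off Sketch [16] is also of ℓ₁ type. PIE [7] and WavingSketch [13] use per-window structures sized for all the items of a window.

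**Generic sketches and cascaded norms.** Recursive sketches [4] and UnivMon [14] estimate many sums over one frequency vector. Our unbiased estimator uses their recursion. Splitting a vector into dyadic levels is also standard, and is used for symmetric norms in [17].

The quantity $\|s\|_2$ is a cascaded aggregate of the matrix $(f_i^t)$. Jayram and Woodruff [10] proved that, under signed updates in arbitrary order, estimating it needs $\Omega(\sqrt m)$ bits when $G$ is $\ell_0$ or $\ell_1$. Any polylogarithmic solution of our general problem must therefore use the order of the windows.

## 3 The WakeSketch Algorithm

### 3.1 Data Structure

A *detector* reads updates to an integer vector $f$ and outputs an item $i$ and an integer $z\ge0$. It is *correct* if:

- **(D1)** $z\le|f_i|$.
- **(D2)** If an item $h$ has $|f_h|>4R$, where $R^2=\sum_{j\ne h}f_j^2$, then $i=h$ and $z\ge|f_h|-4R$.

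**Lemma 1** *For each constant $c$, there is a detector of $O(L)$ words that is correct with probability at least $1-N^{-c}$.*

*Proof* We use two independent linear sketches, each with $O(L)$ words and failure probability $N^{-c}/2$. Count Sketch [6] gives $\tilde f$ with $\|\tilde f-f\|_\infty\le\|f_{-1}\|_2$. Let $i$ maximize $|\tilde f_i|$, and let $f'$ be $f$ with $\tilde f_i$ subtracted from coordinate $i$. The AMS sketch [1] gives $E$ with $\|f'\|_2\le E\le2\|f'\|_2$. Output $i$ and $z=\max(0,\lceil|\tilde f_i|-E\rceil)$.

Property (D1) holds because $E\ge|f_i-\tilde f_i|$ and $f_i$ is an integer. In the situation of (D2), $|\tilde f_h|>3R$ and every other $|\tilde f_j|\le2R$, so $i=h$. Then $E\le2\sqrt2R$, and $z\ge|f_h|-4R$. ∎

Let $w\le N$ and $r\le T$ be powers of two. A *$(w,r)$-table* has $l$ buckets, where $l$ is a power of two. It uses two hash functions, each pairwise independent and independent of the other. The function $b(i)$ chooses a bucket. The bit $\mu(i,t)$ *marks* item $i$ in window $t$ with probability $q=\min(1,4/r)$.

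Each bucket has a detector and an ordered list of *records*. A record contains an item, a counter for the current window, a positive integer *rank*, its creation window and its first recorded value. It also keeps a summary of all its recorded values, which we specify in Theorem 2.

WakeSketch consists of $\Theta(L)$ independent tables for every pair $(w,r)$. It takes $K=257kL^4$, and $l$ is the least power of two with $l\ge5000K$.

### 3.2 Basic Operations

**Insertion:** Each table handles an update $(i,\delta)$ of window $t$ in bucket $b(i)$. If $i$ has a record, add $\delta$ to its counter. If $\mu(i,t)=1$, pass the update to the detector, whether or not $i$ has a record.

**End of window:** Each bucket performs three steps, then clears its detector and its window counters.

*Step 1:* Each record adds its item's exact value $x_i^t$ to its summary. If $x_i^t\ge w/2$, its rank increases by one.

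*Step 2:* Let $(i,z)$ be the detector's output. If $z\ge w/2$, item $i$ is *nominated*. If it already has a record, move that record to the end of the list. Otherwise append a record with rank 1 and first value $z$.

*Step 3:* Simultaneously delete every record that is followed, anywhere in the list, by a record with at least half its rank.

After Step 3, each rank is more than twice the next. Ranks lie in $[1,T]$, so a list has at most $L$ records.

**Example:** Let $w=4$, and let a list contain the (item, rank) pairs $(A,9),(B,3),(C,1)$. Suppose their next values are $0,5,2$ and the detector outputs $(D,3)$. Steps 1 and 2 give $(A,9),(B,4),(C,2),(D,1)$. Step 3 leaves $(A,9),(D,1)$.

**Query:** A record describes a vector that is zero before its creation window, equals its first value in that window, and is exact afterwards. Among the surviving records of $i$, choose one with the earliest creation window, breaking ties by the largest first value. Call its vector $y_i$, and set $y_i=0$ if there is no record.

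If all detectors are correct, then $y_i\le x_i$, and $y_i$ dominates the vector of every other surviving record of $i$. The sketch stores only the summary of $y_i$.

## 4 Mathematical Analysis

### 4.1 Analysis of One Table

We measure how closely item $j$ resembles the pattern $w\mathbf 1_r$ by

$$\phi_j(w,r)=\frac1r\max_{A\subseteq[T],\,|A|=r}\ \sum_{t\in A}\min(1,x_j^t/w)\in[0,1],$$

and put $\Phi(w,r)=\sum_j\phi_j(w,r)^2$. These quantities do not depend on a score.

**Lemma 2** *Fix an item $h$ and a $(w,r)$-table with $l\ge5000\,\Phi(w,r)$. There is an event of probability at least $1/2$, determined by $b$ and $\mu$, with the following property. If it occurs and the detectors are correct, then $x_h-y$ has fewer than $r$ entries of size at least $w$. Here $y$ is the vector of the final record of $h$ in this table, or zero if there is none.*

*Proof* The claim is trivial if $x_h$ has fewer than $r$ entries of size at least $w$. Otherwise let $a_1<\dots<a_r$ be the first $r$ such windows.

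Let $c_j$ be the number of windows with $x_j^t\ge w/2$. By (D1), a record of $j$ never has rank above $c_j$. Also

$$\phi_j\ge\frac{\min(c_j,r)}{2r}.\tag{1}$$

We bound four bad events, using $qr\le4$.

*Event 1: $h$ is marked in none of $a_1,\dots,a_r$.* This is impossible if $q=1$. Otherwise the number of marks has mean 4 and variance at most 4. By Chebyshev's inequality, the probability is at most $1/4$.

*Event 2: for some $n$, $\mu(h,a_n)=1$ and $Z_n\ge1/64$,* where

$$Z_n=\sum_{j\ne h:\ b(j)=b(h)}\mu(j,a_n)\min(1,x_j^{a_n}/w)^2.$$

For each $j$, the sum over $n$ of $\min(1,x_j^{a_n}/w)^2$ is at most $(r\phi_j)^2$. By Markov's inequality and pairwise independence, the probability is at most

$$64\sum_n\mathbb E[\mu(h,a_n)Z_n]\le\frac{64q^2r^2\Phi}{l}\le\frac{1024\,\Phi}{l}.$$

*Event 3: some $j\ne h$ with $c_j\ge r$ has $b(j)=b(h)$.* By (1), there are at most $4\Phi$ items with $c_j\ge r$. The probability is at most $4\Phi/l$.

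*Event 4: there are an item $j\ne h$, an index $n$ and a window $\tau\ge a_n$ such that*

- $c_j<r$ and $b(j)=b(h)$;
- $x_j^\tau\ge w/2$ and $\mu(j,\tau)=\mu(h,a_n)=1$;
- at most $2c_j$ of $a_1,\dots,a_r$ lie in $[a_n,\tau]$.

For a given $j$ there are at most $c_j$ choices of $\tau$, and then at most $2c_j$ choices of $n$. The hash conditions hold for each choice with probability $q^2/l$. By (1), the probability is at most

$$\sum_{j:\,c_j<r}\frac{2c_j^2q^2}{l}\le\frac{128\,\Phi}{l}.$$

The four probabilities sum to at most $1/4+1156\,\Phi/l<1/2$. Suppose that none of the events occurs and that the detectors are correct.

Choose $n$ with $\mu(h,a_n)=1$. Since $Z_n<1/64$, none of its nonzero terms is truncated by the minimum. The other items seen by the detector in window $a_n$ therefore have norm $R<w/8$. By (D2), the detector outputs $h$ with $z>x_h^{a_n}-w/2\ge w/2$. Thus $h$ is nominated, and its record ends that window last in the list.

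Suppose this record is deleted in a later window $t$ because of a record of item $j$. A record can get behind it only by nomination, so $j$ was nominated in some window $\tau\in(a_n,t]$. By (D1), $\mu(j,\tau)=1$ and $x_j^\tau\ge w/2$.

At deletion, the rank of $h$ is at most $2c_j$. It is also at least the number of $a_1,\dots,a_r$ in $[a_n,\tau]$. Hence Event 3 or Event 4 occurs, a contradiction.

The record therefore survives. Its vector is exact after $a_n$ and has error below $w/2$ at $a_n$. So $x_h-y$ can be at least $w$ only in the windows $a_1,\dots,a_{n-1}$. ∎

### 4.2 Error Bound

The next lemma shows that an item with a small score cannot resemble a pattern with a large score.

**Lemma 3** *For every score $G$, item $j$ and pair $(w,r)$,*

$$\phi_j(w,r)\,G(w\mathbf 1_r)\le4L\,G(x_j).$$

*Proof* Let $z_1\ge z_2\ge\cdots$ be the numbers $\min(w,x_j^t)$ in decreasing order. Then $\phi_j=\sum_{n\le r}z_n/(wr)$.

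Fix $n\le r$ with $z_n>0$. By monotonicity and symmetry, $G(z_n\mathbf 1_n)\le G(x_j)$. The vector $w\mathbf 1_r$ is dominated by a sum of

$$\lceil w/z_n\rceil\lceil r/n\rceil\le\frac{4wr}{z_nn}$$

permuted copies of $z_n\mathbf 1_n$. Subadditivity gives

$$\frac{z_n}{wr}\,G(w\mathbf 1_r)\le\frac4n\,G(x_j).$$

This also holds when $z_n=0$. Sum over $n\le r$ and use $\sum_{n\le r}1/n\le L$. ∎

**Theorem 1** *WakeSketch uses $O(kL^8)$ records and $O(kL^8)$ further words. For every fixed stream with ordered windows, the following holds with probability at least $1-N^{-12}$. For all items $i$ and all scores $G$ simultaneously,*

$$0\le y_i\le x_i\qquad\text{and}\qquad G(x_i-y_i)\le\Delta_G.$$

*Proof* There are $O(L^3)$ tables with $O(kL^4)$ buckets each. A bucket holds $O(L)$ records and a detector of $O(L)$ words. This gives the memory bound.

The input to a detector depends only on the stream, $b$ and $\mu$. In each table, at most $N$ detector runs have nonempty input, and the others output $z=0$. Lemma 1 with a large enough $c$ makes all detectors correct with probability at least $1-N^{-12}/2$.

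Call $(w,r)$ *light* if $\Phi(w,r)\le K$. Apply Lemma 2 to the $\Theta(L)$ independent tables of each light pair, and take a union bound over items and pairs. With total failure probability at most $N^{-12}$, the detectors are correct and

$$x_i-y_i\text{ has fewer than }r\text{ entries}\ge w,\text{ for every }i\text{ and every light }(w,r).\tag{2}$$

The rest of the proof is deterministic. Fix any score $G$. We claim that

$$(w,r)\text{ is not light}\ \Longrightarrow\ G(w\mathbf 1_r)\le\frac{\Delta_G}{4L}.\tag{3}$$

Suppose that $G(w\mathbf 1_r)>\Delta_G/(4L)$. Use $\phi_j\le1$ for the $k$ items with the largest scores, and Lemma 3 for the others. Then

$$\Phi(w,r)\le k+\frac{16L^2\,k\Delta_G^2}{G(w\mathbf 1_r)^2}\le k+256L^4k\le K.$$

This proves (3).

Now fix $i$ and put $e=x_i-y_i$, a vector of integers in $[0,N]$. For each power of two $w\le N$, let $A_w=\{t:w\le e^t<2w\}$. If $A_w$ is nonempty, let $r$ be the largest power of two with $r\le|A_w|$. By (2), the pair $(w,r)$ is not light.

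The restriction of $e$ to $A_w$ is dominated by a sum of four permuted copies of $w\mathbf 1_r$. By (3), its score is at most $\Delta_G/L$. There are at most $L$ values of $w$, so subadditivity gives $G(e)\le\Delta_G$. ∎

**Theorem 2** *On the event of Theorem 1, the following estimates are available for all items.*

*(a) If a $B$-computable score is fixed in advance, $O(kBL^8)$ words give*

$$s_i-\Delta_G\le\hat s_i\le s_i.$$

*(b) For $0<\epsilon\le1$, one sketch of $O(k\epsilon^{-1}L^9)$ words gives*

$$\frac{s_i-\Delta_G}{2}\le\hat s_i\le s_i$$

*for all scores, which may be chosen after the stream. The factor 2 becomes $1+\epsilon$ if $G(\lambda x)\le\lambda G(x)$ for all $\lambda\ge1$. This includes symmetric norms and concave sums.*

*Proof* Theorem 1 implies $s_i-\Delta_G\le G(y_i)\le s_i$. For (a), let each record evaluate $G$ on its recorded values.

For (b), round each nonzero recorded value down to the nearest number of the form $\lceil(1+\epsilon)^n\rceil$, $n\ge0$. The summary is the histogram of the rounded values, which takes $O(L/\epsilon)$ words. The rounded vector satisfies $\tilde y_i\le y_i\le(1+\epsilon)\tilde y_i$.

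By symmetry, the histogram determines $\hat s_i=G(\tilde y_i)$. Subadditivity gives $G(y_i)\le2\hat s_i$. The additional hypothesis gives $G(y_i)\le(1+\epsilon)\hat s_i$. ∎

### 4.3 Unbiasedness and Variance

Fix a $B$-computable score, scaled so that $G(\mathbf 1_1)=1$. Then $s_i\le N$ by subadditivity. We remove the bias with the recursion of [4].

Let $J=\lceil\log_2m\rceil$. Choose independent functions $\xi_1,\dots,\xi_J$, each assigning pairwise independent fair bits to the items. Put $U_0=[m]$ and $U_u=\{i\in U_{u-1}:\xi_u(i)=1\}$.

For $u<J$, run an independent copy of Theorem 2(a), with parameter $2Lk$, on the items of $U_u$. Clip its estimates to $[0,N]$ and call them $\hat s_i^u$. Track the items of $U_J$ exactly, so that $\hat s_i^J=s_i$. Their expected number is at most one. Define

$$\bar s_i=\hat s_i^0+\sum_{u=1}^J2^u\,\mathbf 1[i\in U_u]\,(\hat s_i^u-\hat s_i^{u-1}).\tag{4}$$

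**Theorem 3** *This structure uses $O(kBL^{10})$ words in expectation. For every fixed stream with ordered windows,*

$$\mathbb E\,\bar s_i=s_i,\qquad \mathrm{Var}(\bar s_i)\le\Delta_G^2+N^{-3},$$

*and the estimates of distinct items are uncorrelated.*

*Proof* Put $e_i^u=\mathbf 1[i\in U_u](s_i-\hat s_i^u)$. Since $e_i^J=0$, rearranging (4) gives

$$\bar s_i-s_i=\sum_{u=0}^{J-1}2^u\,(2\xi_{u+1}(i)-1)\,e_i^u.\tag{5}$$

The signs $2\xi_{u+1}(i)-1$ have mean zero and are pairwise independent. They are also independent of layers $0,\dots,u$. Hence the terms of (5), over all pairs $(i,u)$, have mean zero and are mutually orthogonal. This proves unbiasedness and zero covariance, and shows that

$$\mathrm{Var}(\bar s_i)=\sum_{u<J}4^u\,\mathbb E(e_i^u)^2.$$

Let $H$ consist of item $i$ and the $k$ items with the largest scores, so $|H|\le2Lk$. If the sketch in layer $u$ succeeds, then

$$(e_i^u)^2\le\frac1{2Lk}\sum_{j\notin H}\mathbf 1[i,j\in U_u]\,s_j^2.$$

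Each indicator has expectation $4^{-u}$. Successful layers therefore contribute at most $J\Delta_G^2/(2L)\le\Delta_G^2/2$ to the variance. Failures contribute at most $\sum_{u<J}4^uN^2N^{-12}\le N^{-3}$. ∎

### 4.4 Lower Bounds

The limits of these results follow by routine reductions from two known bounds.

In *$\nu$-party disjointness*, the players hold subsets of $[m]$. The sets are pairwise disjoint, except possibly for one element common to all. Deciding whether that element exists needs $\Omega(m/\nu)$ bits of one-way communication [5]. A one-pass algorithm that decides it therefore needs $\Omega(m/\nu^2)$ bits. In *Index*, recovering a requested bit of an $m$-bit string needs a message of $\Omega(m)$ bits [11].

**Theorem 4** *The following hold for one-pass algorithms with success probability $2/3$, even without deletions.*

*(a) Let $2\le r\le T$ be a power of two, and let $P_1,\dots,P_m$ be positive integers. Suppose each item $j$ has persistence at most $\min(P_j,r/2)$, except possibly one item of persistence $r$. Deciding whether the exception exists needs*

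$$\Omega\Big(\frac1{\log r}\sum_j\min(1,P_j/r)^2\Big)\text{ bits.}$$

*(b) For constant $p\ge2$ and $T\ge4$, estimating all persistences within $\|s_{-k}\|_p/k^{1/p}$ needs $\Omega(kT^{p-2})$ bits when $m\ge kT^p$.*

*(c) If any one of subadditivity, monotonicity and symmetry is dropped from the definition of a score, the guarantee of Theorem 2(b) needs $N^{\Omega(1)}$ bits, even for $k=1$.*

*Proof* (a) Group the items by the largest power of two $v\le\min(P_j,r/2)$. Note that $v\ge\min(P_j,r)/2$. Some group, of size $m_v$, satisfies

$$m_v(v/r)^2\ge\frac{1}{4\log_2r}\sum_j\min(1,P_j/r)^2.$$

Embed disjointness on this group with $\nu=r/v$. Each player inserts its set in $v$ consecutive windows.

(b) Use $T$ players with one window each, and $\lfloor k(T/4)^p\rfloor$ items. The permitted error is at most $T/4$, which separates persistence 1 from persistence $T$.

(c) Without subadditivity, take $T=1$ and $G(x)=x^2$. Use $\nu\ge4$ players and $\lfloor\nu^4/16\rfloor$ items. Then $\Delta_G\le\nu^2/4$, so the estimates separate score 1 from score $\nu^2$. This needs $\Omega(\nu^2)$ bits.

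Without monotonicity, take $T=1$ and $G(x)=\mathbf 1[0<x\le1]$. The first player inserts each element of a set twice, and the second inserts $i$ once. The tail is zero, so the estimate of $i$ solves Index.

Without symmetry, use one item and the functions $G_t(x)=x^t$. The estimates reveal whether the item appeared in any requested window, which needs $\Omega(T)$ bits. ∎

## 5 Application

### 5.1 Finding Top-k Persistent Items

**Goal:** Estimate the persistence $p_i$ of every item in an insertion-only stream, with arbitrary repeats inside each window.

**Method:** Replace each window value by $\min(1,f_i^t)$, and use only the tables with $w=1$. A record's window counter becomes one bit. The detector remembers the first item it receives and outputs it with $z=1$.

**Theorem 5** *For every fixed insertion-only stream with ordered windows, $O(kL^3)$ words give*

$$p_i-\|p_{-k}\|_2/\sqrt k\le\hat p_i\le p_i\quad\text{for all }i,$$

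*with probability at least $1-N^{-12}$. Given a power of two $r\le T$ and a number $K\ge\max\{1,\sum_j\min(1,p_j/r)^2\}$, error below $r$ is achieved with the same probability in $O(KL^2)$ words.*

*Proof* The new detector is always correct. For values in $\{0,1\}$, the hypothesis of (D2) says that exactly one item is present.

Here $\phi_j(1,r)=\min(1,p_j/r)$. Lemma 2, applied to $\Theta(L)$ independent tables of $O(K)$ buckets, proves the second statement.

For the first, take $K=5k$ and run all dyadic $r\le T$. Let $\Delta=\|p_{-k}\|_2/\sqrt k$. There is nothing to prove if $\Delta\ge T$. Otherwise let $r$ be the largest power of two with $r\le\Delta+1$. Then $\Phi(1,r)\le k+k\Delta^2/r^2\le5k$, and the error is at most $r-1\le\Delta$. ∎

By Theorem 4(a) and (b), both bounds are optimal up to logarithmic factors.

### 5.2 Finding Top-k Items under Other Scores

**Goal:** Rank items by a criterion such as frequency, peak window count, total count in their ten busiest windows, or a weighted sum of frequency and persistence.

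**Method:** Each of these is a score, so the single sketch of Theorem 2(b) serves all of them. Report the $k$ largest estimates. If $s_{(k)}$ is the $k$-th largest true score, every reported item has score at least $(s_{(k)}-\Delta_G)/(1+\epsilon)$. Each criterion gets the tail error of its own score vector.

### 5.3 Finding Top-k Heavy Changes

**Goal:** Rank items by a score of their changes $d_i^t=|f_i^{t+1}-f_i^t|$ over the whole stream. Examples are the total variation and the number of changes. The task in [13] is the case of two windows.

**Method:** Run two sketches with parameter $4k$. One merges the window pairs $(1,2),(3,4),\dots$, and the other merges $(2,3),(4,5),\dots$. Each negates the updates in the first window of a pair.

Their profiles are the odd and even parts of $d_i$. By monotonicity, the scores of each part are at most the full scores. Theorem 1 bounds the score of each missed part by $\Delta_G/2$, so the whole missed vector has score at most $\Delta_G$. Adding the two histograms gives the guarantee of Theorem 2(b), with failure probability $2N^{-12}$.

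### 5.4 Performing Subset and Join-aggregate Estimation

**Goal:** Estimate $\sum_{i\in S}s_i$ for a fixed set $S$, and $\sum_is_is'_i$ for two streams with scores $G$ and $G'$.

**Method:** For a subset, add the estimates (4). For a join, use the same layers $U_u$ for both streams. Replace each $\hat s_i^u$ in (4) by the product $\hat s_i^u\hat s_i'^u$, and sum over $i$.

**Theorem 6** *Under the assumptions of § 4.3, both estimates are unbiased. Their variances are at most*

$$|S|\,(\Delta_G^2+N^{-3})\qquad\text{and}\qquad\frac{\|s\|_2^2\|s'_{-k}\|_2^2+\|s'\|_2^2\|s_{-k}\|_2^2}{k}+N^{-3}.$$

*Proof* The first claim follows from Theorem 3.

For the second, identity (5) and the orthogonality of its terms hold with $e_i^u$ replaced by the error of the product. When both sketches of layer $u$ succeed, the square of this error is at most $2s_i'^2(e_i^u)^2+2s_i^2(e_i'^u)^2$. Summing the bounds from the proof of Theorem 3 gives the main term. Failures contribute at most $m\sum_{u<J}4^uN^4\cdot2N^{-12}\le N^{-3}$. ∎

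Take $s'=s$ and $k=\Theta(\epsilon^{-2})$, where $\epsilon\ge N^{-1/2}$. We obtain a $(1\pm\epsilon)$ estimate of $\|s\|_2^2$ with constant probability, in $O(B\epsilon^{-2}L^{10})$ expected words. For constant $\epsilon$, ordering the windows thus reduces the memory for the cascaded norms $\ell_2(\ell_0)$ and $\ell_2(\ell_1)$ from $\Omega(\sqrt m)$ [10] to polylogarithmic.

## 6 Conclusion

When windows arrive in order, a constant-width frequent-item sketch for one window is a sufficient building block for every monotone symmetric subadditive score over many windows. The resulting sketch has ℓ₂ tail error, with a further factor of at most 2 if the score is chosen afterwards. For persistence, it needs no per-window filter and is optimal up to logarithmic factors. We have not determined the best power of the logarithm, optimized the running time, or tested the sketch experimentally.
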